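\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}

\title{\LARGE \bf Early-stopped Data-enabled Policy Optimization Is Minimax Optimal for the LQR with Noisy Data and No Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-enabled policy optimization (DeePO) solves the linear quadratic regulator (LQR) problem by gradient descent on raw data matrices. It converges to the optimal gain for noiseless and persistently exciting data, but under generic noise the minimizer of its objective is the zero gain. We prove that the unregularized iteration nevertheless passes through a near-optimal controller, and that it suffices to stop when the gradient falls to the noise level. Without persistent excitation, the resulting gain stabilizes every plant consistent with the data and competes with every gain that the data cover. Its optimality gap matches a minimax lower bound for every excitation spectrum, up to a factor depending only on the initial cost and the norm of the input matrix. Certainty equivalence admits no such guarantee. The proof rests on a new property of the LQR cost: it satisfies the convexity inequality up to a term quadratic in the gradient, uniformly over all data. We also treat stochastic noise and remove the need for a stabilizing initial gain.
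\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the standard problem on which \textit{direct} data-driven designs are compared with \textit{indirect} ones, which first identify a model. Zhao, D\"orfler and You \cite{deepo} combined the closed-loop parameterization of \cite{formulas} with policy gradient \cite{fazel} to obtain a direct method called data-enabled policy optimization (DeePO). For noiseless and persistently exciting (PE) data, they proved global convergence. They also found an \textit{implicit regularization} property: the iterates never leave the row space of the input-state data.

With noise, this property fails, and the objective itself becomes misleading. Zeng, Bako and Ozay \cite{zeng} showed that under arbitrarily small random noise its minimizer is almost surely the zero gain. The known remedies change the problem. One can add a regularizer \cite{lowcomplexity,ce}, or use a covariance parameterization that is equivalent to certainty equivalence \cite{adaptive,kang}. Their performance bounds, like those for indirect certainty equivalence \cite{mania,simchowitz}, require the signal to dominate the noise in \textit{every} input-state direction. The lower bounds of \cite{lee,he} are expressed through the inverse Fisher information.

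Data logged in closed loop rarely meet this requirement. The linear matrix inequalities of \cite{slemma} apply without PE, but they certify a worst-case cost rather than an optimality gap. Tikhonov regularization has been proposed for ill-conditioned data, with numerical support \cite{tikhonov}. In offline reinforcement learning, poor coverage is handled by building pessimism into the algorithm \cite{jin,rashidinejad}. We ask whether any such device is needed: does the gradient iteration alone protect against noise and poor excitation?

We show that it does. Let $\delta$ bound the noise, and stop DeePO when its projected gradient drops below an explicit multiple of $\delta$. The true cost $C$ of the returned gain $\hat K$ satisfies
$$
C(\hat K)\le C(K)+c\,\big(\delta\, d(K)+\delta^2\|G^0\|^2\big)\quad\text{for every }K.
$$
Here $d(K)$ measures how well the data cover the single gain $K$, and $G^0$ is the initial point. The constant $c$ depends only on the initial cost, and not on the length, rank or conditioning of the data. For the optimal gain we sharpen this bound to one that no design can improve, whatever the excitation spectrum. Under PE it recovers the quadratic rate of certainty equivalence. Without uniform excitation it can remain quadratic while certainty equivalence destabilizes the plant.

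Early stopping is a classical regularizer in inverse problems, and our rule is a gradient version of the discrepancy principle \cite{engl}. The standard nonlinear theory is local and assumes a tangential cone condition \cite{hanke}. The link between early stopping and ridge penalties is well understood for convex losses \cite{suggala,ali}. The LQR cost is not even star-convex \cite{fazel}. Our main technical finding is that its \textit{total} lack of convexity along a gradient path is bounded in terms of the initial cost alone. A different implicit bias of LQR policy gradient, toward extrapolating to unseen initial states, is studied in \cite{razin}.

Section \ref{sec:prob} states the problem. Section \ref{sec:reg} identifies the implicit regularization of DeePO on arbitrary data. Section \ref{sec:noise} proves the guarantees for the true plant and the lower bound. Section \ref{sec:ex} gives two examples, and Section \ref{sec:conc} concludes.

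\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\dagger$ for the pseudoinverse, $\underline{\sigma}$ for the least singular value, and $x_+=\max\{x,0\}$ for real $x$. A matrix is stable if its spectral radius is less than one.

\section{Problem Formulation}\label{sec:prob}

This section recalls the LQR problem and the DeePO iteration, and defines coverage.

\subsection{The model-based LQR problem}

Consider $x(t+1)=Ax(t)+Bu(t)$ with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and weights $Q,R\succ0$. By scaling the cost and changing the input coordinates, we may assume $Q\succeq I$ and $R=I$. For a gain $K$ and a stable $F\in\mathbb{R}^{n\times n}$, let $P(K,F)$ and $\Sigma(F)$ solve
$$
P=Q+K^\top K+F^\top PF,\qquad \Sigma=I+F\Sigma F^\top .
$$
Define
$$
j(K,F):=\Tr\{P\}=\Tr\{(Q+K^\top K)\Sigma\},
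$$
and set $j(K,F)=\infty$ if $F$ is not stable. The true LQR cost is $C(K):=j(K,A+BK)$. If $(A,B)$ is stabilizable, $C$ has a unique minimizer $K^*$, with cost $C^*$ and Riccati matrix $P^*$, and
\begin{equation}\label{eq:opt}
K^*+B^\top P^*(A+BK^*)=0 .
\end{equation}

\subsection{DeePO with noisy data}

The pair $(A,B)$ is unknown. We are given $X_-,X_+\in\mathbb{R}^{n\times T}$, $U_-\in\mathbb{R}^{m\times T}$ and $\delta>0$ such that
\begin{equation}\label{eq:data}
X_+=AX_-+BU_-+W,\qquad\|W\|\le\delta .
\end{equation}
The matrix $W$ is otherwise arbitrary. It may contain disturbances, measurement errors and unmodeled dynamics. A pair satisfying \eqref{eq:data} is called \textit{consistent}. We assume that $X_-$ has full row rank. We do \textit{not} assume the PE condition that $D_-:=[U_-^\top~X_-^\top]^\top$ has full row rank.

Following \cite{deepo}, let $J(G):=j(U_-G,X_+G)$ on
$$
\mathcal S:=\{G\in\mathbb{R}^{T\times n}\mid X_-G=I,\ X_+G\text{ is stable}\},
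$$
with Lyapunov solutions $P_G$ and $\Sigma_G$. The gradient is
$$
\nabla J(G)=2E_G\Sigma_G,\quad E_G:=(U_-^\top U_-+X_+^\top P_GX_+)G .
$$
Let $\Pi:=I-X_-^\dagger X_-$. From $G^0\in\mathcal S$, we iterate
\begin{equation}\label{eq:gd}
G^{k+1}=G^k-\eta V_{G^k},\qquad K^k=U_-G^k .
\end{equation}
The choice $V_G=2\Pi E_G\Sigma_G$ is \textit{DeePO}, exactly as in \cite{deepo}. We also treat $V_G=2\Pi E_G$, which we call \textit{natural DeePO}, because it gives better constants. Results apply to both unless stated otherwise. We write $g_k:=\|V_{G^k}\|_F$.

The true closed loop of the gain $U_-G$ is
\begin{equation}\label{eq:cl}
A+BU_-G=X_+G-WG .
\end{equation}
Thus $J(G)$ is a reliable estimate of the true cost only while $G$ is not too large.

\begin{definition}[\textbf{Coverage}]
The coverage coefficient of a gain $K$ is
$$
d(K):=\min\{\|G-G^0\|_F\mid X_-G=I,\ U_-G=K\},
$$
with $d(K)=\infty$ if no such $G$ exists.
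\end{definition}

When finite, $d(K)=\|(U_-\Pi)^\dagger(K-K^0)\|_F$. It involves only the input directions in which $K$ differs from $K^0$.

\section{Implicit Regularization on Arbitrary Data}\label{sec:reg}

In this section we first show that $J$ is nearly convex, and then compare the iterates with an arbitrary feasible point. Relation \eqref{eq:data} is not used.

\subsection{Near-convexity of the LQR cost}

We begin with some perturbation facts. Part (ii) is the cost difference formula of \cite{fazel}.

\begin{lemma}\label{lem:pert}
Let $j(K,F)\le a$ and $(K',F')=(K+\Delta_K,F+\Delta_F)$. Denote the associated quantities by $j,P,\Sigma$ and $j',P',\Sigma'$. Put $\Psi:=N+N^\top+H$, where
$$
N:=\Delta_K^\top K+\Delta_F^\top PF,\quad H:=\Delta_K^\top\Delta_K+\Delta_F^\top P\Delta_F .
$$
\begin{enumerate}
\item[(i)] We have $P,\Sigma\succeq I$ and $\|K\|_F^2+\|PF\|_F^2\le a^2$. Each of $n$, $\Tr\{\Sigma\}$, $\|K\|_F^2$ and $\|F\|^2$ is at most $a$.
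\item[(ii)] If $F'$ is stable, then $j'-j=\Tr\{\Psi\Sigma'\}$.
\item[(iii)] If $\Psi\preceq I/2$, then $j'\le2j$. This is the case if $\Delta_K=0$ and $\|\Delta_F\|\le1/(6a)$.
\item[(iv)] If $j'\le a$, then $\|\Sigma'-\Sigma\|\le2a^{5/2}\|\Delta_F\|$ and $\|P'-P\|\le2a^{5/2}(\|\Delta_K\|+\|\Delta_F\|)$. If also $\Delta_K=0$, then $|j'-j|\le2a^2\|\Delta_F\|$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:pert}. Since $\Sigma_G\succeq I$, both search directions satisfy
\begin{equation}\label{eq:dir}
2\|\Pi E_G\|_F\le\|V_G\|_F,\quad\langle\nabla J(G),V_G\rangle\ge\|V_G\|_F^2 .
\end{equation}

\begin{lemma}[\textbf{Near-convexity}]\label{lem:near}
Let $G,G'\in\mathcal S$, $Z=G'-G$, $g=\|V_G\|_F$ and $\nu^2=\|U_-Z\|_F^2+\|X_+Z\|_F^2$. Then
\begin{align}
J(G')-J(G)&\ge2\langle\Pi E_G\Sigma_{G'},Z\rangle+\nu^2\label{eq:dom1}\\
&\ge-\|\Sigma_{G'}\|\,g\,\|Z\|_F+\nu^2 .\label{eq:dom2}
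\end{align}
If $J(G)\le a$ and $J(G')\le a$, then
\begin{equation}\label{eq:near}
J(G')\ge J(G)+\langle\nabla J(G),Z\rangle-a^5g^2\|Z\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pert}(ii) with $\Delta_K=U_-Z$ and $\Delta_F=X_+Z$. Since $Z=\Pi Z$, we have $N=Z^\top\Pi E_G$. Also $\Tr\{H\Sigma_{G'}\}\ge\nu^2$. This gives \eqref{eq:dom1}, and \eqref{eq:dom2} follows from \eqref{eq:dir}.

Now replace $\Sigma_{G'}$ by $\Sigma_G$ in \eqref{eq:dom1}. By Lemma \ref{lem:pert}(iv), the error is at most $2a^{5/2}g\|Z\|_F\,\nu$. Finally,
$$
\nu^2-2a^{5/2}g\|Z\|_F\,\nu\ge-a^5g^2\|Z\|_F^2 ,
$$
which proves \eqref{eq:near}.
\end{proof}

Two features of \eqref{eq:near} matter. No norm of a data matrix appears in it. Moreover, the defect is proportional to $g^2$, which is summable along a descent path by the next lemma.

From now on, fix $a\ge J(G^0)$ and a stepsize $\eta>0$ with
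$$
50a^5s^2\eta\le1,\qquad s:=\|\Pi[U_-^\top~X_+^\top]\| .
$$

\begin{lemma}[\textbf{Descent}]\label{lem:desc}
If $G\in\mathcal S$ and $J(G)\le a$, then $\eta\|V_G\|_F^2\le1$, $G-\eta V_G\in\mathcal S$, and
\begin{equation}\label{eq:desc}
J(G-\eta V_G)\le J(G)-\eta\|V_G\|_F^2/2 .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:desc}. Theorems \ref{thm:path}--\ref{thm:upper} use the stepsize only through \eqref{eq:desc}, so they hold for any constant stepsize that achieves this decrease.

\subsection{The iterates follow a regularization path}

\begin{theorem}[\textbf{Implicit regularization}]\label{thm:path}
Let $\bar G\in\mathcal S$ and $\kappa=\min\{a,\|\Sigma_{\bar G}\|\}$. Put $\Gamma=10a^4(3a^6)^{2\kappa}$ for DeePO and $\Gamma=10\kappa^3$ for natural DeePO. For all $k\ge1$,
\begin{equation}\label{eq:path}
J(G^k)+\frac{\|G^k-\bar G\|_F^2}{4\eta k}\le J(\bar G)+\frac{\Gamma^2\|G^0-\bar G\|_F^2}{4\eta k}.
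\end{equation}
If $g_i\ge\tau>0$ for all $i<k$, then also
\begin{equation}\label{eq:lin}
\|G^k-\bar G\|_F\le\Gamma\|G^0-\bar G\|_F+\frac2\tau\big(J(\bar G)-J(G^k)\big)_+ .
\end{equation}
\end{theorem}

\begin{proof}
Let $r_i=\|G^i-\bar G\|_F$, $e_i=J(G^i)-J(\bar G)$ and $h_i=e_i-e_{i+1}$. By \eqref{eq:desc}, $\eta g_i^2\le2h_i$. Put $\Gamma_1^2=\Gamma^2/(20\kappa^2)\ge1$. We first prove that
\begin{equation}\label{eq:claim}
r_l^2+2\eta l\,e_l\le\Gamma_1^2r_0^2\quad\text{whenever }e_l\ge0 .
\end{equation}
We may assume $l\ge1$. Since $e_l\ge0$, we have $J(\bar G)\le a$ and $\kappa=\|\Sigma_{\bar G}\|$. Thus \eqref{eq:dom2} gives
\begin{equation}\label{eq:egr}
e_i\le\kappa g_ir_i .
\end{equation}

\textit{Proof of \eqref{eq:claim} for DeePO.} For $i<l$, expand the square and use \eqref{eq:near} to get
\begin{align}
r_{i+1}^2&\le r_i^2-2\eta e_i+2\eta a^5g_i^2r_i^2+\eta^2g_i^2\nonumber\\
&\le(1+4a^5h_i)r_i^2-2\eta e_{i+1}.\label{eq:rec}
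\end{align}
Hence $r_{i+1}\le(1+2a^5h_i)r_i$. If $h_i=0$, the iterate does not move. Otherwise $g_i,e_i>0$, and \eqref{eq:egr} gives a second bound,
$$
r_{i+1}-r_i\le\eta g_i\le2h_i/g_i\le2\kappa r_ih_i/e_i .
$$
The function $\psi(x)=\min\{a^5,\kappa/x\}$ is nonincreasing, so the two bounds imply
$$
r_{i+1}\le r_i\exp\Big(2\int_{e_{i+1}}^{e_i}\psi(x)\,dx\Big).
$$
We have $\int_0^a\psi=\kappa+\kappa\log(a^6/\kappa)\le\kappa\log(3a^6)$. Therefore $r_i\le(3a^6)^{2\kappa}r_0$ for all $i\le l$. Summing \eqref{eq:rec} and using $\sum_ih_i\le a$ gives
$$
r_l^2+2\eta l\,e_l\le5a^6(3a^6)^{4\kappa}r_0^2\le\Gamma_1^2r_0^2 .
$$

\textit{Proof of \eqref{eq:claim} for natural DeePO.} As in the analysis of natural policy gradient in \cite{agarwal}, we weight the distance by the state distribution of the comparator. Let $y_i=\|(G^i-\bar G)\Sigma_{\bar G}^{1/2}\|_F^2$, so that $r_i^2\le y_i\le\kappa r_i^2$. By \eqref{eq:dom1},
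$$
y_{i+1}\le y_i-2\eta e_i+\kappa\eta^2g_i^2\le y_i-2\eta e_i+2\kappa\eta h_i .
$$
Summing gives $r_l^2+2\eta l\,e_l\le\kappa r_0^2+2\kappa\eta e_0$. Next, $\eta g_0^2\le2h_0\le2e_0\le2\kappa g_0r_0$, so $\eta g_0\le2\kappa r_0$. By \eqref{eq:egr}, $\eta e_0\le2\kappa^2r_0^2$. The total is at most $5\kappa^3r_0^2\le\Gamma_1^2r_0^2$.

\textit{Conclusion.} If $e_k\ge0$, both statements follow from \eqref{eq:claim}. Suppose $e_k<0\le e_0$, and let $l$ be the last index with $e_l\ge0$. Split step $l$ at the fraction $\theta=e_l/h_l\in[0,1)$. By \eqref{eq:egr}, its first part has length
$$
\theta\eta g_l\le2e_l/g_l\le2\kappa r_l .
$$
If instead $e_0<0$, take $l=0$ and $\theta=0$. In both cases put $\eta_l=(1-\theta)\eta$, and $\eta_i=\eta$ for $i>l$. Then
$$
r_k\le3\kappa\Gamma_1r_0+\sum_{i=l}^{k-1}\eta_ig_i,\qquad\sum_{i=l}^{k-1}\eta_ig_i^2\le2|e_k| .
$$
By Cauchy--Schwarz, $\sum\eta_ig_i\le(2\eta k|e_k|)^{1/2}$. Hence $r_k^2\le18\kappa^2\Gamma_1^2r_0^2+4\eta k|e_k|$, which implies \eqref{eq:path}. If all $g_i\ge\tau$, then $\sum\eta_ig_i\le2|e_k|/\tau$, which implies \eqref{eq:lin}.
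\end{proof}

Up to constants, \eqref{eq:path} is the inequality that gradient descent satisfies on a convex function. It says that iteration $k$ acts as a penalty $\|G-G^0\|_F^2$ with weight of order $1/(\eta k)$. For $G^0=X_-^\dagger$, this penalty equals $\|G\|_F^2$ minus a constant. On the sublevel set, $\|G\|_F^2$ is within a factor $a$ of the \textit{robustness} regularizer $\Tr\{G\Sigma_GG^\top\}$ of \cite{lowcomplexity,deepo}. So the implicit regularization that survives noise is of the robust kind, rather than the certainty-equivalence kind found in \cite{deepo}.

The theorem also shows that stopping is necessary. Suppose $[D_-^\top~X_+^\top]^\top$ has full row rank, as it does for generic noise and enough samples \cite{zeng}. Then some $\bar G\in\mathcal S$ has $U_-\bar G=0$ and $X_+\bar G=0$, so $J(\bar G)=\Tr\{Q\}$. Since $J(G^k)\ge\Tr\{Q\}+\|K^k\|_F^2$, inequality \eqref{eq:path} forces $K^k\to0$.

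\section{Early-stopped DeePO for Noisy Data}\label{sec:noise}

We now evaluate the iterates on the true plant. We use the stopping rule
\begin{equation}\label{eq:stop}
\hat k:=\min\{k\ge0\mid g_k\le36a^2\delta\},
\end{equation}
and write $\hat G=G^{\hat k}$, $\hat K=U_-\hat G$ and $\hat F=X_+\hat G$. Our only signal-to-noise assumption is
\begin{equation}\label{eq:init}
36a\delta\|G^0\|\le1 .
\end{equation}
It concerns the initial policy alone and can be checked from the data. For data logged under a stabilizing feedback, a natural choice is $G^0=X_-^\dagger$, whose gain is the least-squares fit of that feedback.

Below, $\Gamma$ is evaluated at $\kappa=a$. The letter $c$ denotes a positive quantity, possibly different at each occurrence, that is bounded by a universal polynomial in $a$ and $\Gamma$. Thus $c$ depends only on $a$. It is polynomial in $a$ for natural DeePO, and at most $\exp(O(a\log2a))$ for DeePO.

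\subsection{Stability and an oracle inequality}

\begin{theorem}[\textbf{Oracle inequality}]\label{thm:oracle}
Assume \eqref{eq:init}. Then $\hat k\le1/(648\eta a^3\delta^2)$. For every consistent $(A,B)$, the gains $K^0,\dots,K^{\hat k}$ are stabilizing, with $C(K^k)\le2J(G^k)\le2a$. Moreover, for every gain $K$,
\begin{equation}\label{eq:oracle}
\begin{aligned}
&C(\hat K)+\delta\|\hat G-G^0\|_F\\
&\qquad\le C(K)+c\,\big(\delta\,d(K)+\delta^2\|G^0\|^2\big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
For $k<\hat k$, \eqref{eq:desc} and \eqref{eq:stop} give
$$
J(G^k)-J(G^{k+1})\ge18a^2\delta\,\eta g_k\ge648\eta a^4\delta^2 .
$$
The total decrease is at most $a$. This bounds $\hat k$, and shows that $\delta\|G^k-G^0\|_F\le1/(18a)$ for $k\le\hat k$. Hence $\|WG^k\|\le1/(12a)$. By \eqref{eq:cl} and Lemma \ref{lem:pert}(iii), $C(K^k)\le2J(G^k)$.

The left side of \eqref{eq:oracle} is therefore at most $3a$. So we may assume that $C(K)\le3a$ and that $d:=d(K)$ satisfies $\delta d\le1/(36a)$. Let $\bar G$ attain $d(K)$, and put $\bar F=X_+\bar G$ and $\Omega=-W\bar G$. Then $A+BK=\bar F+\Omega$ and
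\begin{equation}\label{eq:Om}
\|\Omega\|\le\delta\|G^0\|+\delta d\le1/(18a).
\end{equation}
Lemma \ref{lem:pert}(iii), at levels $3a$ and $a$, gives $J(\bar G)\le6a$ and $j(\hat K,\hat F+\Omega)\le2a$. Define
\begin{gather*}
\Lambda=J(\bar G)-J(\hat G),\qquad\hat r=\|\hat G-\bar G\|_F,\\
\nu^2=\|\hat K-K\|_F^2+\|\hat F-\bar F\|_F^2 .
\end{gather*}

\textit{Optimization error.} By \eqref{eq:lin}, which is trivial for $k=0$,
\begin{equation}\label{eq:rhat}
\delta\hat r\le\Gamma\delta d+\Lambda_+/(18a^2).
\end{equation}
By \eqref{eq:dom2} and \eqref{eq:stop}, $\nu^2\le\Lambda+216a^3\delta\hat r$. Considering the two signs of $\Lambda$ separately, we obtain
\begin{equation}\label{eq:Lam}
-\Lambda\le-\Lambda_++c\delta d,\qquad\nu^2\le c(\delta d+\Lambda_+).
\end{equation}

\textit{Model error.} For a pair $(L,F)$, let
\begin{align*}
\phi(L,F)&:=j(L,F+\Omega)-j(L,F)\\
&=\Tr\{(\Omega^\top PF+F^\top P\Omega+\Omega^\top P\Omega)\,\Sigma(F+\Omega)\},
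\end{align*}
where $P=P(L,F)$. Compare the pairs $(\hat K,\hat F)$ and $(K,\bar F)$. All four costs involved are at most $6a$. By Lemma \ref{lem:pert}(i) and (iv), each of $P$, $F$ and $\Sigma(F+\Omega)$ has norm at most $c$ and differs between the two pairs by at most $c\nu$. Since $n\le a$,
$$
|\phi(\hat K,\hat F)-\phi(K,\bar F)|\le c\|\Omega\|\nu .
$$
Also $C(\hat K)=j(\hat K,\hat F-W\hat G)$. By Lemma \ref{lem:pert}(iv) at level $2a$, this differs from $j(\hat K,\hat F+\Omega)$ by at most $8a^2\delta\hat r$.

Combining these estimates with \eqref{eq:rhat} and \eqref{eq:Lam} yields
\begin{align*}
&C(\hat K)-C(K)+\delta\hat r\le-\Lambda+9a^2\delta\hat r+c\|\Omega\|\nu\\
&\quad\le-\Lambda_+/2+c\delta d+c\|\Omega\|(\delta d+\Lambda_+)^{1/2}\\
&\quad\le c\delta d+c\|\Omega\|^2 .
\end{align*}
Now use \eqref{eq:Om}, $\delta d\le1$ and $\|\hat G-G^0\|_F\le\hat r+d$.
\end{proof}

Theorem \ref{thm:oracle} is a single-policy coverage guarantee of the type obtained through explicit pessimism in \cite{jin,rashidinejad}. It remains informative when the data do not cover $K^*$. Taking $K=K^0$ shows that, however poor the excitation, the initial gain is never degraded by more than $c\delta^2\|G^0\|^2$.

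\subsection{Minimax optimality}

Let $\sigma_1^2\ge\dots\ge\sigma_m^2$, with $\sigma_i\ge0$, be the eigenvalues of $U_-\Pi U_-^\top$, and let $v_1,\dots,v_m$ be orthonormal eigenvectors. The $\sigma_i$ measure the input excitation that is not explained by state feedback. A matrix of this form was identified as the preconditioner of DeePO in \cite{kang}. For $r\ge0$, define
\begin{equation}\label{eq:eps}
\epsilon(r):=\max\Big\{\delta\|G^0\|,\ \max_i\min\{r\sigma_i,\ \delta/\sigma_i\}\Big\},
\end{equation}
where $\delta/0=\infty$.

\begin{theorem}[\textbf{Optimality gap}]\label{thm:upper}
Assume \eqref{eq:init}. For every $r\ge0$ and every consistent $(A,B)$ with $d(K^*)\le r$,
$$
C(\hat K)-C^*\le c\,\min\{1,\epsilon(r)^2\},
$$
where $c$ may now also depend polynomially on $\|B\|$.
\end{theorem}

\begin{proof}
Write $\epsilon=\epsilon(r)$ and $b=1+2a\|B\|^2$. Since $C^*\le C(\hat K)\le2a$, we may assume $b\epsilon^2\le1/2$. Let $M$ be the orthogonal projector onto the span of those $v_i$ with $\sigma_i\ge\delta/\epsilon$, and let $M^\perp=I-M$. By \eqref{eq:eps}, every other index has $r\sigma_i\le\epsilon$ and $\sigma_i\|G^0\|\le1$. Hence
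\begin{equation}\label{eq:slow}
\|M^\perp U_-\Pi\|\,(r+\delta\|G^0\|^2)\le2\epsilon .
\end{equation}

\textit{Step 1: the gain is accurate in the weakly excited directions.} Inequality \eqref{eq:oracle} with $K=K^*$ gives $\|\hat G-G^0\|_F\le c(r+\delta\|G^0\|^2)$. If $G^*$ attains $d(K^*)$, then $\Theta:=\hat K-K^*$ equals $U_-\Pi(\hat G-G^*)$. By \eqref{eq:slow}, $\|M^\perp\Theta\|_F\le c\epsilon$.

\textit{Step 2: the closed-loop error is small.} Let $\bar K=K^0+M(K^*-K^0)$. By \eqref{eq:eps} and the choice of $M$,
$$
\|\bar K-K^*\|_F\le\epsilon,\quad\delta d(\bar K)\le\epsilon\|K^*-K^0\|_F\le c\epsilon .
$$
Apply Lemma \ref{lem:pert} on the true plant, from $K^*$ to $\bar K$. By \eqref{eq:opt}, $N=0$, so $\Psi\preceq b\epsilon^2I$. Parts (ii) and (iii) give $C(\bar K)\le C^*+c\epsilon^2$. Now \eqref{eq:oracle} with $K=\bar K$ gives $\delta\|\hat G-G^0\|_F\le c\epsilon$. Therefore $\|W\hat G\|\le c\epsilon$.

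\textit{Step 3: the true gradient is small in the strongly excited directions.} Let $\tilde E=\hat K+B^\top P_{\hat G}\hat F$. Since $\Pi X_-^\top=0$, \eqref{eq:data} gives
$$
\Pi E_{\hat G}=\Pi U_-^\top\tilde E+\Pi W^\top P_{\hat G}\hat F .
$$
By \eqref{eq:dir}, \eqref{eq:stop} and Lemma \ref{lem:pert}(i),
$$
(\delta/\epsilon)\|M\tilde E\|_F\le\|\Pi U_-^\top\tilde E\|_F\le18a^2\delta+a\delta .
$$
Put $F=A+B\hat K$, $P=P(\hat K,F)$ and $E=\hat K+B^\top PF$. Step 2 and Lemma \ref{lem:pert}(iv) give $\|E-\tilde E\|_F\le c\epsilon$. Hence $\|ME\|_F\le c\epsilon$.

\textit{Step 4: conclusion.} Let $e=C(\hat K)-C^*$. Apply Lemma \ref{lem:pert}(ii) from $\hat K$ to $K^*$, and insert $I=M+M^\perp$:
\begin{align*}
e&\le2\Tr\{\Theta^\top E\,\Sigma(A+BK^*)\}-\|\Theta\|_F^2\\
&\le4a\big(\|\Theta\|_F\|ME\|_F+\|M^\perp\Theta\|_F\|E\|_F\big)-\|\Theta\|_F^2\\
&\le c\epsilon^2+c\epsilon\|E\|_F .
\end{align*}
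Finally, let $S=I+B^\top PB$. The policy iteration step $\Delta_K=-S^{-1}E$, $\Delta_F=B\Delta_K$ has $\Psi=-E^\top S^{-1}E$. By Lemma \ref{lem:pert}(ii) and (iii), it lowers the true cost by at least $\|E\|_F^2/b$. Thus $\|E\|_F^2\le be$, and $e\le c\epsilon^2$ follows.
\end{proof}

The algorithm uses neither $r$ nor the individual $\sigma_i$. We always have $\epsilon(r)^2\le\delta r+\delta^2\|G^0\|^2$.

Under PE, $\sigma_m\ge\underline\sigma(D_-)$, and the minimum-norm representation of $K^0$ has $\|G^0\|\le\sqrt a/\underline\sigma(D_-)$. The gap is then at most $c\,\delta^2/\underline\sigma(D_-)^2$, which is the rate of certainty equivalence \cite{mania,simchowitz}. In general, \eqref{eq:eps} shows that very strong and very weak excitation are both harmless. The hard directions are those with $\sigma_i^2$ near $\delta/r$.

We next show that \eqref{eq:eps} cannot be improved. Fix $X_-$ and $U_-$, whose columns are viewed as separate one-step experiments, with $U_-X_-^\top=0$. Such designs realize every spectrum $(\sigma_i)$ and every value of $\|X_-^\dagger\|$. Take $G^0=X_-^\dagger$, so that $K^0=0$, and $a=2\Tr\{Q\}$. Let $\mathcal I(r)$ be the set of triples $(A,B,W)$ with
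$$
\|A\|,\|B\|\le1,\quad\|W\|\le\delta,\quad J(G^0)\le a,\quad d(K^*)\le r .
$$

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
Assume \eqref{eq:init} and $r\sigma_1\ge\delta\|G^0\|$. For every map from data to gains, there is a triple in $\mathcal I(r)$ on which its output $K$ satisfies
$$
C(K)-C^*\ge\frac{\min\{1,\epsilon(r)^2\}}{16\|Q\|^2}.
$$
\end{theorem}

\begin{proof}
For unit vectors $q$ and $v$, consider $A=\alpha_1qq^\top$ and $B=\alpha_2qv^\top$ with $|\alpha_1|\le1/2$ and $|\alpha_2|\le1$. By \eqref{eq:opt},
$$
K^*=-\frac{\alpha_1\alpha_2p}{1+\alpha_2^2p}\,vq^\top,\qquad p=q^\top P^*q .
$$
We have $p\ge1$, and comparison with the zero gain gives $p\le2\|Q\|$. Let $\epsilon=\epsilon(r)$ and $\mu=\min\{1,\epsilon\}/(2\|Q\|)$. If $|\alpha_1\alpha_2|=\mu$, then $\mu/2\le\|K^*\|_F\le\epsilon$.

Suppose $\epsilon=\min\{r\sigma_i,\delta/\sigma_i\}$ for some $i$. Take any $q$, and
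$$
v=v_i,\quad\alpha_1=1/2,\quad\alpha_2=\pm2\mu,\quad W=-BU_- .
$$
Then $\|W\|\le\epsilon\sigma_i\le\delta$ and $d(K^*)\le\epsilon/\sigma_i\le r$.

Otherwise $\epsilon=\delta\|X_-^\dagger\|$. Take $q$ with $\|X_-^\top q\|=1/\|X_-^\dagger\|$, and
$$
v=v_1,\quad\alpha_1=\pm\mu,\quad\alpha_2=1,\quad W=-AX_- .
$$
Then $\|W\|\le\delta$ and $d(K^*)\le\epsilon/\sigma_1\le r$.

In either case $\|X_+G^0\|\le1/2$, so both signs give triples in $\mathcal I(r)$. The two triples produce the same data and have opposite optimal gains. Hence $\|K-K^*\|_F\ge\mu/2$ for one of them. By Lemma \ref{lem:pert}(ii) and \eqref{eq:opt}, $C(K)-C^*\ge\|K-K^*\|_F^2\ge\mu^2/4$.
\end{proof}

The condition on $r$ excludes only classes in which $K^0$ is known beforehand to be within $\delta\|G^0\|$ of $K^*$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the minimax gap over $\mathcal I(r)$ is of order $\min\{1,\epsilon(r)^2\}$, and one run of DeePO attains it for all such $r$ at once.

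\subsection{Starting without a stabilizing gain}

The point $G^0$ can be found by discount annealing \cite{perdomo}. We show that this phase is implicitly regularized too. Put $K_b=U_-X_-^\dagger$, choose any $a\ge2\Tr\{Q+K_b^\top K_b\}$, and choose $\eta$ as before. Define $J_\beta(G):=j(U_-G,\beta X_+G)$. Start from $G=X_-^\dagger$ and $\beta=1/(1+2\|X_+X_-^\dagger\|)$. While $\beta<1$, repeat:
\begin{itemize}
\item if $J_\beta(G)>a/2$, take one natural DeePO step on $J_\beta$;
\item otherwise, replace $\beta$ by $\min\{1,(1+\frac1{3a})\beta\}$.
\end{itemize}
Call the result $G^0$, and continue with \eqref{eq:gd} and \eqref{eq:stop}. Let $d_b(K)$ be the coverage coefficient measured from $X_-^\dagger$.

\begin{theorem}\label{thm:anneal}
Let $(A,B)$ be consistent. Let $K$ be any gain with $C(K)\le a/8$ and $72a^{3/2}\delta(\|X_-^\dagger\|+d_b(K))\le1$. Then the procedure terminates, $\hat K$ is stabilizing, and
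$$
C(\hat K)\le C(K)+c\,\big(\delta\,d_b(K)+\delta^2\|X_-^\dagger\|^2\big).
$$
\end{theorem}

\begin{proof}
Initially $\|\beta X_+G\|\le1/2$, so $J_\beta(G)\le a$. Gradient steps preserve this bound by Lemma \ref{lem:desc}. An increase of $\beta$ has $\Psi\preceq P/a\preceq I/2$, so it preserves the bound by Lemma \ref{lem:pert}(iii).

Let $\bar G$ attain $d_b(K)$, and put $\bar F=X_+\bar G$. Lemma \ref{lem:pert}(iii) gives $J(\bar G)\le a/4$. Let $\bar\Sigma=\Sigma(\bar F)$, without discounting. At a gradient step, let $P$ and $V$ be the cost matrix and search direction of $J_\beta$ at $G$. The matrix $\Psi$ for the move to $(K,\beta\bar F)$ equals $Q+K^\top K+\beta^2\bar F^\top P\bar F-P$. Since $\beta\le1$ and $\bar\Sigma-\bar F\bar\Sigma\bar F^\top=I$,
$$
\langle V\bar\Sigma,\bar G-G\rangle\le\Tr\{\Psi\bar\Sigma\}\le J(\bar G)-J_\beta(G)\le-a/4 .
$$
Also $\eta\|V\|_F^2\le1$ and $\|\bar\Sigma\|\le a/4$. So each gradient step decreases $\|(G-\bar G)\bar\Sigma^{1/2}\|_F^2$ by at least $\eta a/4$. There are thus finitely many gradient steps, and $\beta$ reaches one.

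At that point $J(G^0)\le a$ and
$$
d(K)\le\|G^0-\bar G\|_F\le\sqrt a\,d_b(K)/2 .
$$
Hence $\|G^0\|\le2\sqrt a(\|X_-^\dagger\|+d_b(K))$, so \eqref{eq:init} holds. Theorem \ref{thm:oracle} and $\delta d_b(K)\le1$ complete the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We give two analytical illustrations of the results.

\subsection{Comparison with certainty equivalence}

Let $A=\mathrm{diag}(2,\frac12)$ and $B=Q=I_2$. The optimal gain of the first channel is $k_1=-(1+\sqrt5)/2$. Put $f=2+k_1\in(0,1)$, and consider the data
\begin{gather*}
X_-=\begin{bmatrix}1&0&0&0\\0&0&1&0\end{bmatrix},\quad
U_-=\begin{bmatrix}k_1&\delta&0&0\\0&0&0&1\end{bmatrix},\\
X_+=\begin{bmatrix}f&0&0&0\\0&0&\frac12&1\end{bmatrix}.
\end{gather*}
They satisfy \eqref{eq:data}, and $D_-$ is even invertible.

For any ridge weight $\lambda\ge0$, the estimate $X_+D_-^\top(D_-D_-^\top+\lambda I)^{-1}$ decouples into the two channels. In the first channel, $[\hat B~\hat A]$ is a positive multiple of $[k_1\lambda~~\delta^2+\lambda]$, and it equals $[0~f]$ when $\lambda=0$. Its LQR gain is nonnegative, so the true closed loop has a pole of size at least $2$. Thus certainty equivalence destabilizes the plant for every $\delta>0$ and every $\lambda$. The same holds for the direct formulations in \cite{ce,adaptive,tikhonov} that are equivalent to it.

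Now start DeePO at $G^0=X_-^\dagger$. The initial gain $\mathrm{diag}(k_1,0)$ is suboptimal by a fixed amount. For $\delta\le1$ we have $(\sigma_1,\sigma_2)=(1,\delta)$, $d(K^*)\le1$ and $\epsilon(1)=\delta$. By Theorem \ref{thm:upper}, $C(\hat K)-C^*=O(\delta^2)$ as $\delta\to0$.

\subsection{Stochastic noise and closed-loop data}

Suppose the data come from one trajectory with arbitrary causal inputs. Suppose also that each coordinate of the disturbance is $\varsigma$-sub-Gaussian given the past. Then $\|W\|$ typically grows like $\sqrt T$, so we first average the noise, in the spirit of \cite{adaptive}. Let $\Phi=I+D_-D_-^\top$, and replace $X_+$ by $X_+D_-^\top\Phi^{-1}D_-$. The noise matrix in \eqref{eq:data} becomes
$$
(WD_-^\top-[B~A])\Phi^{-1}D_- .
$$
By \cite[Theorem 1]{abbasi}, each row $w$ of $W$ satisfies $\|wD_-^\top\Phi^{-1/2}\|^2\le\varsigma^2\log(\det\Phi/\zeta^2)$ with probability at least $1-\zeta$. Moreover $\|\Phi^{-1/2}D_-\|\le1$. Given a bound $\vartheta\ge\|[B~A]\|$, a union bound shows that
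$$
\delta=\varsigma\sqrt{n\log(n^2\det\Phi/\zeta^2)}+\vartheta
$$
is valid with probability at least $1-\zeta$. This is $O(\sqrt{\log T})$ if the data grow at most polynomially.

Suppose $a$ is bounded and $\|G^0\|=O(T^{-1/2})$. By Theorem \ref{thm:oracle},
$$
C(\hat K)\le C(K)+O\big(\sqrt{\log T/T}\big)
$$
for every $K$ with $d(K)=O(T^{-1/2})$. If $K^*$ is such a gain and each $\sigma_i$ is either bounded or of order $\sqrt T$, Theorem \ref{thm:upper} improves the gap to $O(\log T/T)$. In this regime $(A,B)$ need not be identifiable.

\section{Conclusion}\label{sec:conc}

We have shown that DeePO needs neither a regularizer nor persistent excitation to handle noisy data. Near-convexity keeps its iterates close to the path of a robustness penalty. Stopping at the noise level then yields a stabilizing gain that competes with every covered gain and attains the minimax rate for every excitation spectrum.

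Our constants and stopping threshold are conservative, and the rule needs a noise bound. We do not know whether the constant for DeePO can be made polynomial in the initial cost, as it is for the natural variant. The lower bound concerns bounded noise and orthogonal one-step designs, and we make no optimality claim for stochastic noise. Used online, the rule \eqref{eq:stop} becomes a dead zone, which suggests a route to direct adaptive LQR control without persistent excitation.

\begin{thebibliography}{99}
\bibitem{deepo} F. Zhao, F. D\"orfler, and K. You, ``Data-enabled policy optimization for the linear quadratic regulator,'' \emph{IEEE CDC}, 2023, arXiv:2303.17958.
\bibitem{formulas} C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' \emph{ICML}, 2018.
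\bibitem{zeng} X. Zeng, L. Bako, and N. Ozay, ``Noise sensitivity of the semidefinite programs for direct data-driven LQR,'' arXiv:2412.19705.
\bibitem{lowcomplexity} C. De Persis and P. Tesi, ``Low-complexity learning of linear quadratic regulators from noisy data,'' \emph{Automatica}, 2021.
\bibitem{ce} F. D\"orfler, P. Tesi, and C. De Persis, ``On the certainty-equivalence approach to direct data-driven LQR design,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{adaptive} F. Zhao, F. D\"orfler, A. Chiuso, and K. You, ``Data-enabled policy optimization for direct adaptive learning of the LQR,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{kang} S. Kang, F. Zhao, and K. You, ``Linear convergence of data-enabled policy optimization for linear quadratic tracking,'' arXiv:2410.05596.
\bibitem{mania} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' \emph{NeurIPS}, 2019.
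\bibitem{simchowitz} M. Simchowitz and D. Foster, ``Naive exploration is optimal for online LQR,'' \emph{ICML}, 2020.
\bibitem{lee} B. D. Lee et al., ``The fundamental limitations of learning linear-quadratic regulators,'' arXiv:2303.15637.
\bibitem{he} J. He, F. Zhao, Y. Li, Y. Ju, F. D\"orfler, and H. Hjalmarsson, ``Fundamental limitations of data-driven control: A statistical decision perspective,'' arXiv:2608.01098.
\bibitem{slemma} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, 2022.
\bibitem{tikhonov} S. Zhang, Z. Wang, and R. M. Jungers, ``On Tikhonov regularization for direct and indirect data-driven LQR control,'' arXiv:2604.23650.
\bibitem{jin} Y. Jin, Z. Yang, and Z. Wang, ``Is pessimism provably efficient for offline RL?'' \emph{ICML}, 2021.
\bibitem{rashidinejad} P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell, ``Bridging offline reinforcement learning and imitation learning: A tale of pessimism,'' \emph{NeurIPS}, 2021.
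\bibitem{engl} H. W. Engl, M. Hanke, and A. Neubauer, \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{hanke} M. Hanke, A. Neubauer, and O. Scherzer, ``A convergence analysis of the Landweber iteration for nonlinear ill-posed problems,'' \emph{Numer. Math.}, 1995.
\bibitem{suggala} A. Suggala, A. Prasad, and P. Ravikumar, ``Connecting optimization and regularization paths,'' \emph{NeurIPS}, 2018.
\bibitem{ali} A. Ali, J. Z. Kolter, and R. J. Tibshirani, ``A continuous-time view of early stopping for least squares regression,'' \emph{AISTATS}, 2019.
\bibitem{razin} N. Razin et al., ``Implicit bias of policy gradient in linear quadratic control: Extrapolation to unseen initial states,'' arXiv:2402.07875.
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, 2021.
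\bibitem{perdomo} J. Perdomo, J. Umenberger, and M. Simchowitz, ``Stabilizing dynamical systems via policy gradient methods,'' \emph{NeurIPS}, 2021.
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{NeurIPS}, 2011.
\end{thebibliography}

\begin{appendices}

\section{Proof of Lemma \ref{lem:pert}}\label{app:pert}

Part (i) follows from $Q\succeq I$, $\|P\|\le a$ and $\Tr\{K^\top K+F^\top PF\}\le a$.

Expanding the squares shows that
$$
\Psi=Q+K'^\top K'+F'^\top PF'-P .
$$
If $F'$ is stable, it follows that
\begin{equation}\label{eq:series}
P'-P=\sum_{t\ge0}(F'^\top)^t\Psi F'^t .
\end{equation}
Taking traces gives (ii).

If $\Psi\preceq I/2$, then $P\succeq\frac12(Q+K'^\top K')+F'^\top PF'$. Hence $F'$ is stable and $P'\preceq2P$. If $\Delta_K=0$ and $\|\Delta_F\|\le1/(6a)$, then $\|\Psi\|\le2a\|\Delta_F\|+a\|\Delta_F\|^2\le1/2$. This proves (iii).

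For (iv), note that
$$
\Sigma'-\Sigma=\sum_{t\ge0}F'^t(F'\Sigma F'^\top-F\Sigma F^\top)(F'^\top)^t .
$$
The middle factor is symmetric with norm at most $2a^{3/2}\|\Delta_F\|$, and $\|\Sigma'\|\le a$. This gives the first bound. Next,
$$
\Psi=K'^\top K'-K^\top K+F'^\top PF'-F^\top PF
$$
has norm at most $2a^{3/2}(\|\Delta_K\|+\|\Delta_F\|)$. By \eqref{eq:series}, $\|P'-P\|\le\|\Psi\|\Tr\{\Sigma'\}$, which gives the second bound. If $\Delta_K=0$, then $\Psi=\Delta_F^\top PF'+F^\top P\Delta_F$, and so
\begin{align*}
|j'-j|\le\|\Delta_F\|\big(&\|P\|\,\|F'\Sigma'^{1/2}\|_F\|\Sigma'^{1/2}\|_F\\
&+\|PF\|\Tr\{\Sigma'\}\big)\le2a^2\|\Delta_F\| .
\end{align*}

\section{Proof of Lemma \ref{lem:desc}}\label{app:desc}

Let $g=\|V_G\|_F$ and $Z=-\eta V_G$. Apply Lemma \ref{lem:pert} with $(K,F)=(U_-G,X_+G)$, $\Delta_K=U_-Z$ and $\Delta_F=X_+Z$. Since $E_G=U_-^\top K+X_+^\top PF$, part (i) gives $\|\Pi E_G\|_F\le sa$. Hence $g\le2sa^2$, and the choice of $\eta$ yields
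\begin{gather*}
\eta g^2\le\frac2{25},\qquad\|\Delta_F\|\le s\eta g\le\frac1{25a^3},\\
\Tr\{H\}\le as^2\eta^2g^2\le\frac{\eta g^2}{50a}.
\end{gather*}
By \eqref{eq:dir}, $\|N+N^\top\|\le2\|Z\|_F\|\Pi E_G\|_F\le\eta g^2$. Thus $\Psi\preceq I/2$, and part (iii) gives $G+Z\in\mathcal S$ with $J(G+Z)\le2a$. Part (iv) at level $2a$ gives
$$
\|\Sigma'-\Sigma\|\le2(2a)^{5/2}/(25a^3)\le0.46 .
$$
Finally, by part (ii) and \eqref{eq:dir},
\begin{align*}
&J(G+Z)-J(G)\\
&\quad\le\langle\nabla J(G),Z\rangle+\eta g^2\|\Sigma'-\Sigma\|+2a\Tr\{H\}\\
&\quad\le(-1+0.46+0.04)\,\eta g^2=-\eta g^2/2 .
\end{align*}

\end{appendices}
\end{document}
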